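# Near-linear Inapproximability of Fault Remediation with Fault-dependent Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In cost-sensitive fault remediation, a decision maker tests and repairs a system with a hidden, unchanging fault, and the cost of an action may depend on that fault. With at most $n$ faults and $n$ actions, a greedy policy comes within a factor $n$ of the optimal expected cost. We prove that a factor $n^{1-\epsilon}$ is NP-hard to achieve for every $\epsilon>0$, even with deterministic outcomes, equally likely faults, no tests, and only two cost values. The proof does not use the PCP theorem. It gives the same factor for the minimum satisfying assignment of a monotone circuit of size $n$ and unrestricted depth, where, to our knowledge, only subpolynomial factors were known to be NP-hard. In contrast, if actions can be cancelled at a deadline without side effects, remediation has an $O(\log n)$ approximation.

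## Introduction

A restricted model of decision making earns its place by making something easier. Planning in general partially observable Markov decision processes (POMDPs) is intractable, so it matters which useful special cases admit good policies that can be found quickly.

Diagnosis and repair is a natural candidate. Littman *et al.* (2004) introduced the cost-sensitive fault remediation (CSFR) model for this setting and used it to restore connectivity on a live network. Their planner is exact and takes time exponential in the number of faults. Because a fault stays fixed until it is repaired, they suggested that efficient approximation might be possible. Later work supports the suggestion when each action has a single price. In CSFR, however, prices depend on the fault. In the network application the cost is elapsed time, and the duration of a ping or a lease renewal depends on what is broken.

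This paper settles the exponent of the best achievable approximation ratio for the model as originally defined. With at most $n$ faults and $n$ actions, a ratio of $n$ is easy, and a ratio of $n^{1-\epsilon}$ is impossible in polynomial time unless P = NP.

Fault-dependent costs can force one action to precede another, and such constraints can simulate a monotone circuit. Our main task is therefore to prove a near-linear hardness factor for monotone circuits. We do so by building a hash table out of AND and OR gates and using it to search for a satisfying assignment of a formula. The same construction gives near-linear hardness for shortest delete-free plans and for classification with outcome-dependent test costs. We close by showing that the ability to cancel a slow action brings the ratio for CSFR down to $O(\log n)$.

## The CSFR Model

CSFR is closely related to optimal decision trees and to min-sum set cover with feedback (Chawla *et al.* 2023). In those problems, the cost of an action is the same in every hidden state. We will use the following special case of the adaptive submodular ranking theorem of Navidi, Kambadur, & Nagarajan (2020).

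**Fact:** *Suppose that each action has a fault-independent cost and a deterministic outcome for each fault, drawn from a finite set. Then, for any prior on the set $S$ of faults, a repair policy within a factor $O(\log |S|)$ of optimal can be found in polynomial time.*

Ordering constraints are known to complicate such problems. For decision trees with $m$ tests subject to a partial order, Szyfelbein & Dereniowski (2026) obtain a ratio of $\sqrt m$ times a polylogarithmic factor. CSFR has no explicit ordering constraints, but its costs can express both conjunctive and disjunctive ones.

### CSFR Definition

Following Littman *et al.* (2004), an instance consists of:

- a set $S$ of faults, with prior probabilities $\Pr(s)$;
- a set $A$ of actions, divided into tests and repairs;
- a positive cost $c(s,a)$ for each fault and action;
- an outcome $o(s,a)\in\{0,1\}$ for each fault and action.

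The tables are given explicitly, with numbers in binary. A fault is drawn from the prior, and the episode ends when a repair has outcome 1. Every fault has at least one such repair.

A policy chooses each action from the outcomes seen so far and must repair every fault. We write OPT for the minimum expected total cost. A randomized policy is a mixture of deterministic ones, so we consider only deterministic policies.

### Finding an Approximate Policy

A *belief state* $b\subseteq S$ is the set of faults consistent with the episode so far. Call an action *useful* in $b$ if it is a test that is not constant on $b$ or a repair that succeeds on some member of $b$. The greedy policy takes the useful action that minimizes
$$c(b,a)=\sum_{s\in b}\Pr(s)\,c(s,a).$$

**Proposition 1:** *The greedy policy has expected cost at most $\min(|S|,|A|)\cdot\mathrm{OPT}$.*

**Proof:** An optimal policy treats all faults of $b$ alike until it takes an action that is useful in $b$, and it must eventually take one. Hence the faults of $b$ contribute at least the greedy value of $c(b,a)$ to OPT. The belief states at a given depth of the greedy tree are disjoint, so each depth costs at most OPT. A useful action shrinks the belief state and is never useful again on the same branch. There are therefore at most $\min(|S|,|A|)$ depths. $\square$

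Another option is to ignore the dependence of costs on faults. Let $R$ be the largest ratio $c(s,a)/c(s',a)$. Replacing each $c(s,a)$ by $\min_{s'}c(s',a)$ and applying the Fact gives a ratio of $O(R\log|S|)$.

Our main theorem shows that none of the exponents of $|S|$, $|A|$, and $R$ in these bounds can be lowered.

**Theorem 1:** *Fix $0<\epsilon<1/2$. Given an integer $n$ and a CSFR instance with at most $n$ faults and at most $n$ actions, all of them repairs, it is NP-hard to distinguish*
$$\mathrm{OPT}\le n^{\epsilon}\qquad\text{from}\qquad \mathrm{OPT}\ge n^{1-\epsilon}.$$
*This holds under either one of the following restrictions:*

*(a) There are exactly $n$ faults, they are equally likely, and every cost is $1$ or $n$.*

*(b) Each action has one cost for success and one for failure. Here priors and costs may span an exponential range.*

*It also holds if policies may observe the costs that they incur.*

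Since $\epsilon$ is arbitrary, part (a) rules out every ratio of the form $\max(|S|,|A|,R)^{1-\epsilon}$ unless P = NP. Part (b) covers costs of the kind in the worked example of Littman *et al.*, where an action's outcome determines its duration.

### Example

Table 1 shows how costs create ordering constraints.

| | $s_1$ | $s_2$ | $s_3$ | $s_0$ |
|---|---|---|---|---|
| **Fix1** | 1 (1) | 0 (1) | 0 (1) | 0 (1) |
| **Fix2** | 0 (1) | 1 (1) | 0 (1) | 0 (1) |
| **Fix3** | 0 (100) | 0 (100) | 1 (1) | 0 (1) |
| **Restore** | 1 (1) | 1 (1) | 1 (100) | 1 (1) |

Table 1: Four repairs and four equally likely faults. Each entry gives an outcome and, in parentheses, a cost.

**Restore** repairs everything, but taking it at once has expected cost 25.75 because it is slow on $s_3$. To avoid that charge, a policy must first try **Fix3**. That action is in turn slow unless both $s_1$ and $s_2$ have been ruled out. Taking the actions from top to bottom has expected cost 2.5.

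Thus **Fix3** behaves like an AND gate. If it were replaced by two actions, one slow only on $s_1$ and the other slow only on $s_2$, the pair would behave like an OR gate.

## Hardness of CSFR Planning

This section proves Theorem 1 by a reduction from 3SAT that passes through monotone circuits.

### Monotone Circuits

A *monotone circuit* has inputs, constant gates, and AND and OR gates of fan-in two. Its *nodes* are its inputs and gates. It *accepts* a set $T$ of inputs if it outputs 1 when exactly the inputs in $T$ are on. The minimum monotone satisfying assignment problem asks for a smallest accepted set (Goldwasser & Motwani 1997; Alekhnovich *et al.* 2001).

For instances of size $n$, Dinur & Safra (2004) proved NP-hardness of a factor $2^{(\log n)^{1-o(1)}}$. The PCP of Dinur, Harsha, & Kindler (2015) raises the factor to $n^{1/(\log\log n)^{O(1)}}$ (Hirahara 2022). These bounds hold even for shallow formulas, but they are subpolynomial. Polynomial factors have been derived from an average-case conjecture (Charikar, Naamad, & Wirth 2016). On the algorithmic side, every fixed depth admits a sublinear ratio, with an exponent that approaches 1 as the depth grows (Chlamtáč, Makarychev, & Vakilian 2023).

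Our construction draws on two earlier ideas. Umans (1999) used dispersers to ensure that a small set of inputs describes only a few candidate witnesses. He obtained a polynomial hardness factor for circuits that compute monotone functions but may contain negations, which the gadgets of Table 1 cannot simulate. Marx (2013) proved parameterized inapproximability for circuits without negations by taking a conjunction over a family of hash functions. His reduction is allowed time exponential in the size of the solution.

The new step is to hash the intermediate states of a search. The circuit extends candidate witnesses one bit at a time and stores them in a table of polynomial size. A code keeps the number of candidates small. Collisions can only turn wires on, so they never cause a false rejection, and one collision-free hash function suffices to prevent a false acceptance.

### A Code for Prefixes

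Fix an integer $m\ge 3/\epsilon$. Let $\varphi$ be a 3-CNF formula with $N$ variables and no repeated clauses. By adding unused variables, we may assume that $N$ exceeds any given constant depending on $m$.

Put $h=N^m$ and choose a prime $q$ with $Nmh<q\le 2Nmh$, so that $q\le N^{m+2}$. Define
$$k=N^{m+3},\qquad K=h^m=N^{m^2},\qquad M=q^m .$$
Then
$$K\le M\le K\,N^{2m}. \tag{1}$$

Let $E$ be an irreducible polynomial of degree $N+1$ over $\mathbb F_q$. One can be found deterministically in time polynomial in $q$ and $N$ (Shoup 1990). For a bit string $u=u_1\cdots u_j$ with $1\le j\le N$, let
$$f_u(Y)=Y^j+\sum_{i=1}^{j}u_iY^{i-1},\qquad f_{u,i}=f_u^{\,h^i}\bmod E .$$
Distinct strings give distinct elements $f_u$ of the field $\mathbb F_q[Y]/(E)$. The *codeword* of $u$ is the set
$$\Gamma(u)=\{(f_{u,0}(y),\dots,f_{u,m-1}(y)) : y\in\mathbb F_q\}\subseteq\mathbb F_q^m .$$
It has at most $q$ elements and can be computed in time polynomial in $N$. A set $T\subseteq\mathbb F_q^m$ *supports* $u$ if $\Gamma(u)\subseteq T$.

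The code is that of Parvaresh & Vardy (2005). The following lemma is a simplified form of the expansion theorem of Guruswami, Umans, & Vadhan (2009), and we include their argument for completeness.

**Lemma 1:** *A set $T$ with $|T|<K$ supports fewer than $K$ strings.*

**Proof:** The polynomials in $m$ variables over $\mathbb F_q$ with degree less than $h$ in each variable form a space of dimension $K$. Hence some nonzero $Q$ in this space vanishes on $T$.

Suppose $T$ supports $u$. The polynomial $Q(f_{u,0}(Y),\dots,f_{u,m-1}(Y))$ has degree at most $Nmh<q$ and vanishes on $\mathbb F_q$, so it is zero. Reducing modulo $E$ shows that $f_u$ is a root, in $\mathbb F_q[Y]/(E)$, of
$$Q^*(W)=Q(W,W^h,\dots,W^{h^{m-1}}).$$
Distinct monomials of $Q$ become distinct powers of $W$, by uniqueness of base-$h$ expansions. Thus $Q^*$ is nonzero and has degree less than $K$, so it has fewer than $K$ roots. $\square$

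### A Monotone Hash Table

**Lemma 2:** *In time polynomial in $N$, one can construct a monotone circuit $C$ with $M$ inputs and the following properties. If $\varphi$ is satisfiable, $C$ accepts a set of size at most $k$. If $\varphi$ is unsatisfiable, $C$ accepts no set of size less than $K$.*

**Proof:** The inputs are $z_v$ for $v\in\mathbb F_q^m$.

*Registers.* A register of length $j$ consists of a wire $V$ and wires $X[i,\beta]$ for $1\le i\le j$ and $\beta\in\{0,1\}$. For a string $u$ of length $j$, we say that the register

- *contains* $u$ if $V$ and all the wires $X[i,u_i]$ are on;
- *equals* $u$ if it contains $u$ and its other wires are off;
- is *empty* if all its wires are off.

Let $F$ be a Boolean function of $j$ bits, given by a circuit that may use negations. Computing every gate together with its complement, by De Morgan's laws, gives a monotone circuit $\widehat F$ on the register wires with at most twice as many gates. If the register equals $u$, then $\widehat F$ outputs $F(u)$. By monotonicity, if the register contains $u$, then $\widehat F$ outputs at least $F(u)$.

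*The table for one prime.* Fix a prime $p$, and write $u\bmod p$ for the residue of $u$ read as a binary integer. There is one register of length 0. Its index is 0 and its only wire is the constant 1. For each $1\le j\le N$ there are $p$ registers $(V_{j,r},X_{j,r})$ of length $j$, indexed by the residues $r$.

For strings $u$ of length $j-1$, define the predicates
$$H_{j,\beta,r'}(u)=[\,u\beta\bmod p=r'\,],\qquad G_{j,\beta,v}(u)=[\,v\notin\Gamma(u\beta)\,],$$
where $u\beta$ is $u$ followed by the bit $\beta$. For each register $r$ of length $j-1$, each bit $\beta$, and each residue $r'$, form the signal
$$e_j(r,\beta,r')=V_{j-1,r}\wedge\widehat H_{j,\beta,r'}(X_{j-1,r})\wedge\bigwedge_{v}\Big(z_v\vee\widehat G_{j,\beta,v}(X_{j-1,r})\Big).$$
On input set $T$, this signal behaves as follows.

1. If register $r$ is empty, the signal is off.
2. If register $r$ equals $u$, the signal is on exactly when $u\beta\bmod p=r'$ and $T$ supports $u\beta$.
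3. If register $r$ contains $u$, those two conditions are sufficient for the signal to be on.

A signal that is on copies register $r$ into register $r'$ and appends $\beta$:
$$V_{j,r'}=\bigvee_{r,\beta}e_j(r,\beta,r'),\qquad X_{j,r'}[j,\beta]=\bigvee_r e_j(r,\beta,r'),$$
$$X_{j,r'}[i,\beta']=\bigvee_{r,\beta}\Big(e_j(r,\beta,r')\wedge X_{j-1,r}[i,\beta']\Big)\qquad(i<j).$$
The output of the table is
$$C_p=\bigvee_r\big(V_{N,r}\wedge\widehat\varphi(X_{N,r})\big).$$

*The circuit.* Let $C$ be the conjunction of $C_p$ over the first $NK^2$ primes, with all tables sharing the inputs $z_v$. Since $m$ is fixed, these primes and the number $M$ are polynomial in $N$. The predicates $H$ and $G$ are computable in polynomial time, so circuits for them can be built in polynomial time. The same is therefore true of $C$.

*Satisfiable formulas.* Let $x$ satisfy $\varphi$, and let $T$ be the union of the codewords of the $N$ nonempty prefixes of $x$. Then $|T|\le Nq\le k$. Fix any $p$. By induction on $j$ and item 3, the length-$j$ register with index $x_1\cdots x_j\bmod p$ contains $x_1\cdots x_j$. In particular, some register of length $N$ contains $x$, so $C_p=1$. This holds for every $p$, and $C$ accepts $T$.

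*Unsatisfiable formulas.* Let $|T|<K$. By Lemma 1, there are fewer than $K^2$ pairs of supported strings. Two distinct strings of the same length differ, as integers, by a nonzero number of absolute value less than $2^N$. That number has fewer than $N$ prime factors. Hence, for one of the first $NK^2$ primes $p$, distinct supported strings of the same length have distinct residues.

We claim that, in the table for this $p$, every register $r'$ of length $j\ge1$ is empty or equals a supported string with residue $r'$. Suppose a signal $e_j(r,\beta,r')$ is on. By item 1, register $r$ is not empty. It therefore equals some string $u$, by induction when $j>1$ and by construction when $j=1$. By item 2, $u\beta$ is supported and has residue $r'$. The choice of $p$ allows only one such string of length $j$. All signals that write to register $r'$ thus write the same string, which proves the claim.

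Every nonempty register of length $N$ now equals an assignment, and no assignment satisfies $\varphi$. So $C_p=0$, and $C$ rejects $T$. $\square$

### Removing the Overhead

The gap $K/k$ is nearly linear in the number of inputs of $C$, but the number of gates is much larger. We remove this overhead by substituting the circuit into its own inputs, a standard self-improvement operation. Each added level multiplies the gap by $K/k$ and the size by only about $M$.

Let $Z$ be the number of gates of $C$. Choose an integer $\gamma$, depending only on $m$, with $Z\le N^\gamma$, and put $d=\gamma+1$. Let $C^{(0)}$ be a single input node. Let $C^{(i)}$ be a copy of $C$ whose $M$ inputs are the outputs of $M$ disjoint copies of $C^{(i-1)}$.

Call the inputs of $C^{(d)}$ *leaves* and its output the *root*. Give each leaf weight $w=1$. In each copy of $C^{(i)}$, give the gates of the top copy of $C$ weight $w=K^i$. Let $n$ be twice the total weight. Since $K\le M$,
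$$K^d\le n=2\Big(M^d+Z\sum_{i=1}^d M^{d-i}K^i\Big)\le 2(d+1)ZM^d. \tag{2}$$
In particular, $n$ is polynomial in $N$.

We describe $C^{(d)}$ by *rules* $P\Rightarrow g$, where $g$ is the *target* and the members of $P$ are the *prerequisites*.

- A leaf or constant-1 gate $g$ has the rule $\emptyset\Rightarrow g$.
- A gate $g=g_1\wedge g_2$ has the rule $\{g_1,g_2\}\Rightarrow g$.
- A gate $g=g_1\vee g_2$ has the rules $\{g_1\}\Rightarrow g$ and $\{g_2\}\Rightarrow g$.
- A constant-0 gate has no rule.

Every gate has weight at least 2, so there are at most $n/2$ nodes and at most $n/2$ rules.

A *route* is a list of distinct nodes that includes the root. A gate in a route is *justified* if it has a rule whose prerequisites all appear earlier. All other entries, including all leaves, are *unjustified*.

**Lemma 3:** *If $\varphi$ is satisfiable, there is a route of length at most $n^\epsilon/3$ in which every gate is justified. If $\varphi$ is unsatisfiable, the unjustified entries of every route have total weight at least $2n^{1-\epsilon}$.*

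**Proof:** By (2) and the choice of $m$, we have $n^\epsilon\ge K^{3d/m}=N^{3md}$.

Suppose $\varphi$ is satisfiable, and take a set $T$ of size at most $k$ that $C$ accepts. The list for $C^{(0)}$ is its single node. To form the list for $C^{(i)}$, concatenate the lists for the subcircuits indexed by $T$. Then append, in topological order, the gates of the top copy of $C$ that evaluate to 1 on $T$. Every listed gate is justified. The lengths satisfy $L_0=1$ and $L_i\le kL_{i-1}+Z$, so
$$3L_d\le 6Zk^d\le N^{d(m+4)}\le n^\epsilon .$$

Now suppose $\varphi$ is unsatisfiable, and fix a route. We show by induction that if the output of a copy of $C^{(i)}$ is in the route, then the unjustified entries within that copy weigh at least $K^i$. For $i=0$, the leaf itself suffices.

For $i\ge1$, we are done if a gate of the top copy of $C$ is an unjustified entry, since it weighs $K^i$. Otherwise, let $T$ index the subcircuits whose outputs are in the route. By induction along the route, every listed gate of the top copy evaluates to 1 on $T$. Thus $C$ accepts $T$, and Lemma 2 gives $|T|\ge K$. These subcircuits are disjoint and each contributes at least $K^{i-1}$, which completes the induction.

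The unjustified entries therefore weigh at least $K^d$. By (1) and (2), for $N\ge4(d+1)$,
$$\frac{2n}{K^d}\le 4(d+1)Z\,N^{2md}\le N^{d(2m+1)}\le n^\epsilon .$$
Hence $K^d\ge 2n^{1-\epsilon}$. $\square$

### From Circuits to Repairs

**Proof of Theorem 1:** Create a fault for each node of $C^{(d)}$ and one further fault $s_0$. Create a repair action for each rule and one further repair $a^*$. A rule action *mentions* its prerequisites and its target. The action $a^*$ mentions only the root, which we regard as its prerequisite. There are at most $n$ faults and at most $n$ actions.

We choose the priors, outcomes, and costs so that the following hold.

- **(P1)** $\Pr(s_0)\ge1/2$. A rule action has outcome 0 and cost 1 on every fault that it does not mention, including $s_0$.
- **(P2)** A rule action $a$ repairs its target $g$, and $\Pr(g)\,c(g,a)\le1$. The action $a^*$ repairs every fault other than the root at cost 1.
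- **(P3)** If $s$ is a prerequisite of an action $a$, then $\Pr(s)\,c(s,a)\ge w(s)$.

For part (a), set $\Pr(s)=w(s)/n$ for each node and $\Pr(s_0)=1/2$. A rule action repairs only its target, and $a^*$ repairs everything. Each action costs $n$ on its prerequisites and 1 on all other faults. Properties P1–P3 are immediate. Replacing each node $s$ by $w(s)$ identical faults, and $s_0$ by $n/2$ identical faults, gives $n$ equally likely faults and changes no policy's cost.

For part (b), number the nodes $s_1,\dots,s_J$ in topological order. Set $\Pr(s_i)=n^{-i}$, and give $s_0$ the remaining probability, which is at least $1/2$. A rule action with target $s_i$ repairs exactly the faults that it mentions. It costs $n^i$ on success and 1 on failure. The action $a^*$ repairs everything except the root. It costs 1 on success and $n^{J+1}$ on failure. Properties P1 and P2 are immediate. Prerequisites precede their targets in the numbering, so every product in P3 is at least $n\ge w(s)$. All numbers have polynomially many bits.

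*Satisfiable formulas.* Take the route of length $L\le n^\epsilon/3$ from Lemma 3. For each entry in turn, execute a rule for it whose prerequisites appear earlier. Then execute $a^*$. If the true fault is a prerequisite of one of these actions, the episode ends before that action is reached. Every charge is therefore 1, except possibly the charge of a rule on its own target. By P2, each exception adds at most 1 to the expected cost. Thus
$$\mathrm{OPT}\le(L+1)+L\le n^\epsilon.$$

*Unsatisfiable formulas.* Fix a policy, which may observe costs. Let $a_1,\dots,a_t$ be the actions that it takes on $s_0$. The last is $a^*$, and the others are rule actions.

Suppose $a_i$ is the first of these actions to mention a node $s$. By P1, the faults $s$ and $s_0$ produce identical outcomes and costs on $a_1,\dots,a_{i-1}$. The policy therefore also takes $a_i$ when the fault is $s$.

List the mentioned nodes in order of first mention, putting the prerequisites of an action before its target. The list includes the root, so it is a route. A gate first mentioned as a target is justified. Hence every unjustified entry $s$ is of one of two kinds.

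- It is first mentioned as a prerequisite. By P3, the episode with fault $s$ contributes at least $w(s)$ to the expected cost.
- It is a leaf first mentioned as a target. It then accounts for a separate action in the episode with fault $s_0$, and that action contributes at least $1/2=w(s)/2$.

No charge is counted twice. The expected cost is thus at least half the weight of the unjustified entries, and so at least $n^{1-\epsilon}$ by Lemma 3. $\square$

## Further Results

The construction applies to three neighboring problems. After treating them, we describe a change to the CSFR model that makes it approximable. Throughout, $0<\epsilon<1/2$ is fixed.

### Circuits and Plans

In delete-free planning, each operator requires some facts and adds others. The length of a shortest plan is the quantity $h^+$ that relaxation heuristics estimate. Betz & Helmert (2009) showed that it has no constant-factor approximation unless P = NP.

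**Corollary 1:** *Both of the following are NP-hard.*

*(a) Given a monotone circuit with at most $n$ nodes and unrestricted depth, distinguish whether it accepts a set of size at most $n^\epsilon$ or no set of size less than $n^{1-\epsilon}$.*

*(b) Given a delete-free planning task with at most $n$ facts and $n$ operators, each with at most two preconditions and one effect, distinguish whether it has a plan of length at most $n^\epsilon$ or no plan of length less than $n^{1-\epsilon}$.*

**Proof:** For (a), use $C^{(d)}$. It accepts the leaves of any route whose gates are all justified. Conversely, given an accepted set, list the nodes of value 1 in topological order. The result is a route whose unjustified entries are exactly that set of leaves.

For (b), let the facts be the nodes and the operators be the rules. The initial state is empty and the goal is the root. A route whose gates are all justified gives a plan of the same length. Conversely, listing the facts in the order in which a plan first achieves them gives such a route, with no more leaves than the plan has steps.

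Lemma 3 gives both gaps. $\square$

Both exponents are optimal. A ratio of $n$ is achieved by any inclusion-minimal accepted set and by any plan from which no step can be removed.

### Cost-sensitive Classification

Consider finding a decision tree that determines the class of a hidden object, when the cost of a test depends only on the test and its outcome. For worst-case cost with $n$ objects, Saettler, Laber, & Cicalese (2015) gave an $O(\log n)$ approximation for binary tests and an $n$-approximation for general tests. The next result shows that their second bound is essentially optimal already with three outcomes, and that their first has no analogue for expected cost.

**Corollary 2:** *With at most $n$ objects, two classes, and outcome-dependent test costs, it is NP-hard to distinguish optimal cost at most $n^\epsilon$ from optimal cost at least $n^{1-\epsilon}$ in each of these cases:*

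*(a) tests have at most three outcomes, costs are $1$ or $n$, and the objective is either worst-case or expected cost;*

*(b) tests are binary, priors and costs may span an exponential range, and the objective is expected cost.*

**Proof:** Start from the corresponding instance in the proof of Theorem 1, without duplicating faults. Remove $a^*$ and regard the rule actions as tests. In case (a), give each test a third outcome on its prerequisites, so that the outcome determines the cost. The root forms one class and all other objects form the second. To make all objects distinguishable, add for each object a binary test that recognizes it and always costs $n$.

If $\varphi$ is satisfiable, run the tests along the short route and stop at the first nonzero outcome. That outcome identifies the test's target, because its prerequisites have already been excluded. If all outcomes are 0, the object is not the root. The expected cost is at most $2L\le n^\epsilon$, and in case (a) the worst-case cost is at most $L$.

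If $\varphi$ is unsatisfiable, consider the tests that a tree runs on $s_0$. If they include an added test, the expected cost is at least $n/2\ge n^{1-\epsilon}$. Otherwise, one of them must mention the root, since the root and $s_0$ are in different classes. The argument for Theorem 1 then gives expected cost at least $n^{1-\epsilon}$. The worst-case cost is no smaller. $\square$

### Deadlines

The hard instances rely on the decision maker having to wait for a slow action to finish. Suppose instead that action $a$ can be issued with a deadline $\tau$. If $c(s,a)\le\tau$, it runs as usual. Otherwise it is cancelled at cost $\tau$, has no effect, and reports a timeout. The familiar device of restarting with growing deadlines (see, for example, Luby, Sinclair, & Zuckerman 1993) now removes the dependence of costs on faults.

**Proposition 2:** *When deadlines are allowed, a policy within a factor $O(\log|S|)$ of the best policy with deadlines can be found in polynomial time.*

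**Proof:** Let $D_a=\{c(s,a):s\in S\}$. Rounding a deadline down to a member of $D_a$ preserves all outcomes and raises no cost. An action with a deadline below $\min D_a$ can be omitted. So only deadlines in $D_a$ are needed.

Form a new instance with an action $(a,\tau)$ for each $\tau\in D_a$, and charge $\tau$ for it regardless of the fault. The true cost of a policy never exceeds its charge.

Conversely, we can simulate a call to $(a,\tau)$ at a charge less than four times its true cost $x=\min(c(s,a),\tau)$. For each integer $i$, let $\tau_i$ be the largest member of $D_a$ not exceeding $\min(2^i,\tau)$, if there is one. Try the distinct values $\tau_i$ in increasing order until the action finishes or $\tau$ has been tried. This reproduces the outcome of the call. Since $x\in D_a$, the process stops by the least $i$ with $2^i\ge x$, at a total charge of at most $2^{i+1}<4x$.

The optimum of the new instance is therefore at most four times the optimum with deadlines. Applying the Fact to the new instance completes the proof. $\square$

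## Conclusions

A fixed hidden state and deterministic outcomes do not by themselves make repair planning approximable. When costs depend on the fault, no polynomial-time planner improves on the exponent of the greedy guarantee unless P = NP. Our planner is given the complete model, so the obstacle would remain even with a perfect method for learning faults from episodes.

The results have several limits. They are worst-case statements and do not predict difficulty on small instances such as the original network-repair domain. Our circuits have polynomial depth and reuse their gates, so we obtain no new bound for formulas or for circuits of constant depth. Part (b) of Theorem 1 uses exponentially small priors, and we do not know the best ratio for outcome-determined costs when all numbers are polynomially bounded.

For the design of repair systems, Proposition 2 points to one capability that changes the worst case: cancelling an action cleanly reduces the achievable ratio from nearly linear to logarithmic. This is plausible for a ping, but less so for a repair that is halfway through rewriting a configuration. How well one can plan when only a few actions cannot be cancelled remains open.

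## References

Alekhnovich, M.; Buss, S.; Moran, S.; and Pitassi, T. 2001. Minimum propositional proof length is NP-hard to linearly approximate. *Journal of Symbolic Logic* 66(1):171–191.

Betz, C., and Helmert, M. 2009. Planning with $h^+$ in theory and practice. In *KI 2009: Advances in Artificial Intelligence*.

Charikar, M.; Naamad, Y.; and Wirth, A. 2016. On approximating target set selection. In *Proceedings of APPROX/RANDOM*.

Chawla, S.; Gergatsouli, E.; McMahan, J.; and Tzamos, C. 2023. Approximating Pandora's box with correlations. In *Proceedings of APPROX/RANDOM*. arXiv:2108.12976.

Chlamtáč, E.; Makarychev, Y.; and Vakilian, A. 2023. Approximating red-blue set cover and minimum monotone satisfying assignment. In *Proceedings of APPROX/RANDOM*.

Dinur, I.; Harsha, P.; and Kindler, G. 2015. Polynomially low error PCPs with polyloglog $n$ queries via modular composition. In *Proceedings of the 47th ACM Symposium on Theory of Computing*.

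Dinur, I., and Safra, S. 2004. On the hardness of approximating label-cover. *Information Processing Letters* 89(5):247–254.

Goldwasser, M., and Motwani, R. 1997. Intractability of assembly sequencing: Unit disks in the plane. In *Proceedings of the Workshop on Algorithms and Data Structures*.

Guruswami, V.; Umans, C.; and Vadhan, S. 2009. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM* 56(4).

Hirahara, S. 2022. NP-hardness of learning programs and partial MCSP. In *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science*.

Littman, M. L.; Ravi, N.; Fenson, E.; and Howard, R. 2004. An instance-based state representation for network repair. In *Proceedings of the Nineteenth National Conference on Artificial Intelligence*.

Luby, M.; Sinclair, A.; and Zuckerman, D. 1993. Optimal speedup of Las Vegas algorithms. *Information Processing Letters* 47(4):173–180.

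Marx, D. 2013. Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences* 79(1):144–151.

Navidi, F.; Kambadur, P.; and Nagarajan, V. 2020. Adaptive submodular ranking and routing. *Operations Research* 68(3):856–877.

Parvaresh, F., and Vardy, A. 2005. Correcting errors beyond the Guruswami–Sudan radius in polynomial time. In *Proceedings of the 46th IEEE Symposium on Foundations of Computer Science*.

Saettler, A.; Laber, E.; and Cicalese, F. 2015. Approximating decision trees with value dependent testing costs. *Information Processing Letters* 115:594–599.

Shoup, V. 1990. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation* 54(189):435–447.

Szyfelbein, M., and Dereniowski, D. 2026. Precedence-constrained decision trees and coverings. arXiv:2602.21312.

Umans, C. 1999. Hardness of approximating $\Sigma_2^p$ minimization problems. In *Proceedings of the 40th IEEE Symposium on Foundations of Computer Science*.
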